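# Robust stability of every length does not imply a length-independent certificate for chains of delayed neural modules

Claude

*Autonomous unpublished manuscript*

**Abstract.** A length-independent certificate proves stability and one $L_2$-gain bound for all chains and rings built from a repeated neural module. We ask whether such a certificate must exist, in any form, when every finite network is stable with a fixed robustness margin. For the class of time-invariant slope-restricted activations that may differ between neurons, it need not. For every slope interval, all delay bounds and every $\bar\kappa>1$, we construct a module with two properties. All chains and rings are absolutely exponentially stable for coupling strengths up to $\bar\kappa$, even after perturbations whose size does not depend on the length. Yet the worst-case gain of $N$ modules is at least a constant times $2^N$ for every coupling strength in $[1,\bar\kappa]$. The same construction shows that no algorithm approximates the largest coupling that is safe for all lengths within any constant factor, when the module dimension is part of the input. The proofs use the fact that an unknown time-invariant activation adds and subtracts frequencies exactly. The modules are large, and they are slow compared with the delays.

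## 1 Introduction

A network of repeated modules is often designed before its length is known. İşcanlı [1] treats chains and rings of delayed neural modules by one matrix inequality on a cell, which certifies stability and a common $L_2$ gain for all lengths. He also asks how far a certified set is from the best possible one for the model class. His benchmark is $\kappa_{\rm safe}$, the coupling strength up to which every member of every finite network is stable. In his examples, length independence costs little, and for short delays the certified coupling is close to $\kappa_{\rm safe}$.

One might expect richer functionals to close the remaining gap. Every certificate of this kind, however, is limited by a second threshold $\kappa_{\rm unif}$, up to which a common gain bound exists at all. The question is whether robust stability of all finite networks forces such a bound. For rings of identical linear modules it does.

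We show that for the nonlinear class of [1] the two thresholds can be arbitrarily far apart. The amplitude that an unknown activation produces is uncertain, but the frequencies it produces are integer combinations of those it receives. We build a module that can keep oscillating only if both neighbours oscillate and its beat frequency is in the ratio $1:2$ or $3:1$ to that of the next module. These constraints can be met along any number of modules. They can never be met around a ring, because no product of factors $2$ and $1/3$ equals one. Every finite network therefore comes to rest, although forcing two modules keeps all the others oscillating.

Three results are proved, each for every slope interval and all delay bounds.

1. Any finite set of at least two integer linear rules between the frequencies of neighbours can be realized by a module of the form used in [1] (Theorem 1).
2. For each $\bar\kappa>1$, some family is robustly stable for all couplings up to $\bar\kappa$ and has exponentially growing gains for all couplings in $[1,\bar\kappa]$. Thus $\kappa_{\rm unif}\le1$ and $\kappa_{\rm safe}\ge\bar\kappa$ (Theorem 2).
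3. For rational data and unrestricted module dimension, $\kappa_{\rm safe}$ cannot be approximated by an algorithm within any constant factor (Theorem 3).

After the literature (Section 2) and the definitions (Section 3), Section 4 builds the module and Section 5 draws the consequences. The longer proofs are collected in the Appendix.

## 2 Related work

### 2.1 Networks of identical subsystems

The Fourier transform reduces rings of identical finite-dimensional linear modules to a symbol on the unit circle [2, 3]. If all rings stay stable under a fixed shift of the spectrum, this symbol is Hurwitz everywhere, and the rings share a gain bound. Two causes of length-dependent performance are familiar. One is amplification along an open string, which is associated with unstable rings [4]. The other is a stability margin that vanishes with the length [5]. In Theorem 2, all rings are stable and the admissible perturbations do not shrink.

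Recent conditions for nonlinear strings and delayed interconnections [1, 6, 7] are sufficient ones. For linear band operators, finite sections and rings enclose the spectrum of the infinite operator [8], but these enclosures use resolvent norms and not stability alone.

### 2.2 Absolute stability

Stability of all linear members does not imply stability of a slope class [9], and the O'Shea–Zames–Falb multiplier test is not necessary for stability [10]. Such results show that a particular test is conservative for one loop. Here the property that all length-independent tests establish is itself false.

Our building blocks draw on two-input describing functions [11], on the smoothing of a nonlinearity by dither [12], and on the Lur'e–Postnikov integral. All approximations come with error bounds that are uniform over the activations.

### 2.3 Aperiodicity and undecidability

The use of the factors $2$ and $3$ to exclude periodicity is taken from Kari's aperiodic tiles [13]. Permitting a period only when a computation succeeds is the idea behind the undecidability of the periodic domino problem [14, 15]. We combine it with Post's correspondence problem [16] in Paterson's numerical encoding [17]. Questions about all system sizes are also undecidable for concurrent programs [18] and quantum lattices [19].

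Global stability is undecidable for saturated discrete-time systems [20], and global attractivity is undecidable for continuous-time ReLU flows [21]. Both results prescribe the activation and ask for an exact answer. For switched linear systems, exact boundedness is undecidable [22], although the growth rate can be approximated to any accuracy [23]. In Theorem 3 the activations are adversarial, and even a rough approximation is impossible.

## 3 Problem formulation

*Notation:* $|\cdot|$ is the Euclidean norm and $\|\cdot\|_2$ the norm of $L_2[0,\infty)$. We identify $\mathbb C$ with $\mathbb R^2$ and write $\langle a,b\rangle=\operatorname{Re}(a\bar b)$. For an interval $I$, $|I|$ is its length and $[f]_I$ is the increment of $f$. The symbol $\mathbb E$ denotes the mean over independent uniform angles $\vartheta,\vartheta'$.

### 3.1 Chains of delayed neural modules

Following [1], consider $N$ modules with states $y^{(i)}\in\mathbb R^d$ and
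$$
\dot y=-Dy+Ag(y)+B_1g\bigl(y(t-\tau_1(t))\bigr)+\kappa B_2g\bigl(y(t-\tau_2(t))\bigr)+w. \tag{1}
$$
The matrix $D\succ0$ is diagonal, and $D$, $A$ and $B_1$ repeat one $d\times d$ block along the diagonal. This is the case of [1] in which the two module types coincide. The only nonzero blocks of $B_2$ are $F_f$ at $(i,i+1)$ and $F_b$ at $(i+1,i)$. The family $\mathcal N$ contains the open chains with $N\ge1$ and the rings with even $N\ge4$.

*(H1)* Each neuron has its own time-invariant activation. It vanishes at $0$, and its difference quotients lie in $[\ell^-,\ell^+]$, where $\ell^-<\ell^+$.

*(H2)* Each $\tau_k$ is continuous with values in $[0,\bar\tau_k]$.

*(H3)* The history $\phi$ is any continuous function on $[-h,0]$, where $h=\max_k\bar\tau_k$.

A *member* is a choice of activations and delays.

### 3.2 Safe and uniform coupling

A network is *absolutely stable* if there are $C,\alpha>0$ such that $|y(t)|\le Ce^{-\alpha t}\|\phi\|_\infty$ for all members when $w=0$. The constants may depend on the network. Its *gain* is the supremum of $\|y\|_2/\|w\|_2$ over all members and inputs, for zero history.

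The family is *robustly stable up to $\bar\kappa$* if one $\delta>0$ has the following property. For every $\kappa\in[0,\bar\kappa]$, every network in $\mathcal N$ is absolutely stable and has finite gain. This remains true when $\ell^\pm$, $\bar\tau_k$ and the entries of the module and coupling blocks are changed by at most $\delta$. The changes of the blocks may differ between modules.

Let $\kappa_{\rm safe}$ be the supremum of all $b$ such that every member of every network in $\mathcal N$ is globally asymptotically stable for $\kappa\in[0,b]$. Let $\kappa_{\rm unif}$ be the supremum of all $b$ such that, for each $\kappa\in[0,b]$, the gains are bounded over $\mathcal N$. By a *length-independent certificate* we mean any proof of such a common bound.

## 4 Methodology

### 4.1 Frequency rules

A *rule* for a pair $(\nu,\nu')\in\mathbb R^m\times\mathbb R^m$ is a finite system of equations
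$$
\textstyle\sum_{l=1}^m(b_l\nu_l+b'_l\nu'_l)=0,\qquad b_l,b'_l\in\mathbb Z. \tag{2}
$$
Fix a finite set $\mathcal R$ of at least two rules, an integer $\Lambda\ge2$ and a number $\bar\kappa>1$. A *path* of length $K\ge1$ is a sequence $\nu^0,\dots,\nu^K$ in which each consecutive pair satisfies some rule. It is a *cycle* if $\nu^K=\nu^0$. It is *positive* if all entries are positive, and *admissible* if they lie in $[1,\Lambda]$.

### 4.2 Gates and resonators

Multiplying all activations by a nonzero constant and dividing the weights by it leaves (1) unchanged. We may therefore assume $\ell^+=1$ and $-1\le\ell^-<1$.

A *gate* with pole $p>0$ and input $x$ consists of two neurons $\dot y_\pm=p(x-y_\pm)$. Its output is $(g_+(y_+)-g_-(y_-))/(1-\ell^-)$. Its *characteristic* $\psi=(g_+-g_-)/(1-\ell^-)$ is 1-Lipschitz and vanishes at $0$. Every such $\psi$ occurs, namely for $g_\pm(y)=\frac12[(1+\ell^-)y\pm(1-\ell^-)\psi(y)]$.

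We use three *modes* $k=(k_1,k_2)$: the sum $(1,1)$, the difference $(1,-1)$ and the tripler $(3,0)$. With $\lambda_{(1,\pm1)}=\pi/2$ and $\lambda_{(3,0)}=2\pi/\sqrt3$, set
$$
F^k_\psi(z,z')=2\lambda_k\,\mathbb E\Bigl[\psi\bigl(\operatorname{Re}(ze^{\mathrm i\vartheta}+z'e^{\mathrm i\vartheta'})\bigr)e^{-\mathrm i(k_1\vartheta+k_2\vartheta')}\Bigr].
$$

**Lemma 1.** *Let $\psi$ be 1-Lipschitz with $\psi(0)=0$.*

*(a) $F^k_\psi(z,z')$ equals $e^{\mathrm i(k_1\arg z+k_2\arg z')}$ times the real number $F^k_\psi(|z|,|z'|)$. Its modulus is at most $|z|$, and for $k=(1,\pm1)$ also at most $|z'|$.*

*(b) If $\psi(y)=|y|$, then $F^{(1,\pm1)}_\psi(1,b)=1-O(b^{-2})$ as $b\to\infty$. If $\psi'(y)=\operatorname{sgn}(|y|-\frac12)$, then $F^{(3,0)}_\psi(1,0)=1$.*

*(c) There is an absolute constant $C$ with the following property. If $a>0$, $b\ge0$, $0<\varsigma\le C^{-2}$ and $|F^{(3,0)}_\psi(a,b)|\ge(1-\varsigma)a$, then*
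$$
b\le C\sqrt\varsigma\,a,\qquad \bigl||\psi(y)|-(a-y)\bigr|\le C\sqrt\varsigma\,a\quad(a/2\le y\le a).
$$

Thus a nearly optimal tripler tolerates almost no second input. It also cannot be nearly optimal at two moderately different amplitudes.

Let $\varepsilon>0$ be small, $\beta=\varepsilon^8$, $M=2^{31}$ and $\zeta_l=e^{\mathrm i\pi l/16}$. A *resonator* with carrier $\Omega\in[1,8]$ and complex input $u$ consists of 16 neurons,
$$
\dot y_l=-(M+\beta)y_l+\operatorname{Re}\bigl[\bar\zeta_l\bigl((M+\mathrm i\Omega)v+2\beta u\bigr)\bigr],\qquad v=\tfrac18\textstyle\sum_{l=1}^{16}g_l(y_l)\zeta_l. \tag{3}
$$
Put $\tilde g_l(y)=y-g_l(y)$ and $\Phi(\xi)=\frac18\sum_l\int_0^{\langle\xi,\zeta_l\rangle}\tilde g_l$. On the invariant plane $y_l=\langle\xi,\zeta_l\rangle$ we have $v=\xi-\nabla\Phi(\xi)$ and
$$
\dot\xi=\mathrm i\Omega\xi-(M+\mathrm i\Omega)\nabla\Phi(\xi)+f,\tag{4}
$$
with $f=\beta(2u-\xi)$. Identity activations give a narrow band-pass filter. The next lemma shows that, up to small errors, other activations only add damping and a phase drift bounded by that damping.

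**Lemma 2.** *Let $\xi$ solve (4) on $(-\infty,0]$ for some measurable $f$, with $|\xi|\le b$, $|f|\le f_0$ and $0<f_0\le b$. Put $\Theta=f_0^{1/4}b^{3/4}$. There are a Lipschitz function $Z$ and measurable functions $\mu,\tilde f$ such that $\dot Z=(\mathrm i\Omega-\mu)Z+f+\tilde f$ almost everywhere and*
$$
|\mu|\le C\operatorname{Re}\mu,\quad |\nabla\Phi(\xi)|+|Z-\xi|+|\mu Z|\le C\Theta,\quad |\tilde f|\le Cf_0,\quad|\tilde fZ|\le Cf_0\Theta,
$$
*where $C$ is an absolute constant.*

### 4.3 The module

The module consists of *nodes*, arranged in one cyclic *loop* for each rule. Node $j$ has an output $x_j$, a predecessor $j-1$ in its loop, a *partner* signal $\tilde x_j$, a mode $k$ and a *tuning interval* $[\nu_j^c-\nu_j^r,\nu_j^c+\nu_j^r]$. Its carrier is $\Omega_j=k_1\Omega_{j-1}+k_2\tilde\Omega_j$, where $\tilde\Omega_j$ is the carrier of the partner. With positive integers $G$ and $P$, the node contains

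- a main gate with pole $\varepsilon^{-2}$, input $x_{j-1}+G\tilde x_j$ and output $q_j$;
- a tuning gate with pole $\varepsilon^{-2}$, input $x_j$ and output $q_j'$;
- $P$ trim gates with poles $p=1,\dots,P$, input $q_j$ and outputs $q_{j,p}$;
- a resonator with carrier $\Omega_j$.

They are connected by
$$
u_j=(1+\eta)\lambda_kq_j+\mathrm i(\nu^c_jx_j+\nu_j^rq_j'),\qquad x_j=\operatorname{Re}v_j+\varepsilon\textstyle\sum_pq_{j,p}, \tag{5}
$$
where $\eta>0$ is small.

Two short sequences of nodes are used repeatedly. A *shift by* $(x,x')$ is a sum node with partner $x$, followed by a difference node with partner $x'$. A *hop* from a node $\mathsf a$ to a new node $\mathsf b$ is a shift by $(x_{\mathsf b},x_{\mathsf a'})$ that follows $\mathsf a$ and whose second node is $\mathsf b$ itself. Here $\mathsf a'=\mathsf a$ unless stated otherwise. In terms of frequencies, a hop reads $\omega_{\mathsf b}=\omega_{\mathsf a}+\omega_{\mathsf b}-\omega_{\mathsf a'}$. It leaves $\omega_{\mathsf b}$ free and requires $\omega_{\mathsf a}=\omega_{\mathsf a'}$.

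Each loop is a cyclic concatenation of *tasks*. A task starts from a node of carrier $\sqrt2$, called a register. It hops to an *entry node* of carrier $1$, passes through a *body*, and hops to the next register. In each loop, $m+1$ of the registers are named $R_0,\dots,R_m$. The *bus* $X_l$ is the sum of the outputs of the registers $R_l$ of all loops of the module. Let $X_l^\pm$ be $\kappa$ times the bus $X_l$ of module $i\pm1$, delayed by $\tau_2$. It is zero if that module is absent.

The loop of a rule has the following tasks.

- **(T1)** For each register $R_0,\dots,R_m$ of each other loop, one task whose body is a tripler with that register as partner.
- **(T2)** One task whose body is a shift by $(X_0^-,X_0^+)$.
- **(T3)** One task for each equation (2) of the rule. For every $l$, its body contains $|b_l|$ shifts by $(x_{R_l},x_{R_0})$ and $|b'_l|$ shifts by $(X_l^+,X_0^+)$. A pair is reversed if its coefficient is negative. In the closing hop, $\mathsf a'$ is the entry node.

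There are at least $m+1$ tasks (T1), so there are enough registers. All carriers belong to $\{1,\sqrt2,1+\sqrt2,3,3+\sqrt2\}$, and the two carriers at any main gate are rationally independent.

The tuning interval is $\{0\}$ for $R_0$ and $[1,\Lambda]$ for $R_1,\dots,R_m$. For all other nodes it is $[-\Lambda',\Lambda']$, where $\Lambda'=\Lambda(1+\max\sum_l(|b_l|+|b_l'|))$ and the maximum runs over all equations. Every neuron is driven by a linear combination of activations, so the network has the form (1) with $B_1=0$.

The parameters are chosen in the following order, where $\bar n$ is the largest number of nodes in a loop.

1. A number $\sigma>0$ is taken small in terms of $\mathcal R$ and $\Lambda$ only. We set $\eta=\sigma/(4\bar n)$ and $\varrho=\sigma^{1/5}$.
2. The integers $G$ and $P$ are fixed in terms of $\eta$ and $\bar\kappa$, as in the proof of Lemma 5. We set $c=(2G\bar\kappa|\mathcal R|\sqrt{\bar n})^{-1}$.
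3. The number $\varepsilon$ is taken small in terms of everything else.

Lemmas 3–5 hold under these choices. Constants in $O(\cdot)$ do not depend on $\varepsilon$, $N$, $\kappa\in[0,\bar\kappa]$ or the activations.

### 4.4 Envelopes and locking

Fix a network and activations. Let $y$ be bounded and Lipschitz on $(-\infty,0]$, and put $Y_i=\sup|y^{(i)}|$. We call $y$ an *ancient solution* if it satisfies (1) with zero delays and a residual
$$
|w^{(i)}|\le\beta^2\max\{Y_{i'}:\operatorname{dist}(i,i')\le2\}. \tag{6}
$$
The residual will absorb the delays and the perturbations.

We describe node $j$ by a complex envelope $z_j$ in the slow time $s=\beta t$. Buses and partners have the corresponding linear combinations as envelopes. Write $\tilde z_j$ for the envelope of the partner and $F_j=F^k_\psi(z_{j-1},G\tilde z_j)$, where $k$ is the mode of node $j$ and $\psi$ the characteristic of its main gate. The *level* of a loop with $n$ nodes is $r=(\frac1n\sum_j|z_j|^2)^{1/2}$. Let $a_i$ be the supremum of the levels in module $i$ over all loops and times, and let
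$$
\hat a_i=\max_{i'}c^{\operatorname{dist}(i,i')}a_{i'}.
$$

**Lemma 3.** *Every ancient solution has bounded continuous envelopes with $Y_i=O(\hat a_i)$ and the following property. For each node $j$ of module $i$ and each interval $I$ of slow time,*
$$
[\,|z_j|^2]_I=2\int_I\bigl((1+\eta)\langle F_j,z_j\rangle-(1+\operatorname{Re}\mu_j)|z_j|^2\bigr)ds+O(\varepsilon^{1/8})\hat a_i^2(1+|I|). \tag{7}
$$
*If $|z_j|\ge\hat a_i/2>0$ on $I$, then*
$$
[\arg z_j]_I=\int_I\bigl(\nu_j+(1+\eta)\operatorname{Im}(F_j/z_j)-\operatorname{Im}\mu_j\bigr)ds+O(\varepsilon^{1/8})(1+|I|). \tag{8}
$$
*Here $\nu_j(s)$ lies in the tuning interval, and $|\mu_j(s)|\le C\operatorname{Re}\mu_j(s)$ with an absolute constant $C$.*

The next lemma is the central step. A phase slip lowers the level of a loop, and a tripler prevents the level from recovering. A loop near its highest level has therefore never slipped.

**Lemma 4.** *Let $a_i=\hat a_i>0$. Then both neighbours of module $i$ exist, and $a_{i\pm1}\ge ca_i$. Moreover, the module has a loop, called leading, whose envelopes do not vanish on some half-line $(-\infty,s_0]$. On this half-line, their continuous arguments $\theta_j$ have the following properties.*

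*(a) The envelope of $X_l$ is nonzero, and its argument is within $1/20$ of $\theta_{R_l}$.*

*(b) On every interval of length $\sqrt\varrho$, each $\theta_j$ varies by at most $1/20$. The interval contains a time at which every $F_j$ of the loop is nonzero and has its argument within $1/20$ of $\theta_j$.*

*(c) As $s\to-\infty$, the ratio $\theta_j(s)/s$ eventually stays within $1/20$ of the tuning interval of node $j$.*

### 4.5 Realization of the rules

A module *emits* $(H,\nu)$ if, with $\nu_0=0$, its buses are
$$
X_l(t)=H\operatorname{Re}\bigl[(1+\mathrm i\varepsilon^2\omega_l)e^{\mathrm i\omega_lt}\bigr],\qquad\omega_l=\sqrt2+\beta\nu_l,\quad l=0,\dots,m.
$$

**Lemma 5.** *Let $\kappa\in[1,\bar\kappa]$ and $\tau_2\equiv0$, and let $\nu^-,\nu,\nu^+$ be an admissible path. Suppose that modules $i\pm1$ emit $(H_\pm,\nu^\pm)$, where $H>0$ and $H_\pm/H\in[1/4,4]$. Then, for suitable activations that satisfy (H1), module $i$ has a bounded exact solution that emits $(H,\nu)$ and satisfies $|y^{(i)}(t)|\ge H$ for all $t$.*

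**Theorem 1.** *For all $\ell^-<\ell^+$, $\bar\tau_1,\bar\tau_2\ge0$, $\bar\kappa>1$, $\mathcal R$ and $\Lambda$ as above, there are module data with the following properties.*

*(a) If there is no positive cycle, the family is robustly stable up to $\bar\kappa$.*

*(b) If there is an admissible cycle of length $K$, then for $\kappa\in[1,\bar\kappa]$ every ring whose length is divisible by $K$ has a member that is not globally asymptotically stable.*

*(c) If there are admissible paths of every length, then for some $c_0>0$ and all $\kappa\in[1,\bar\kappa]$ every network with $N$ modules has gain at least $c_02^N$.*

*If $\ell^\pm$, $\bar\tau_k$ and $\bar\kappa$ are rational, an algorithm computes rational data with these properties.*

## 5 Results

### 5.1 The price of uniformity is unbounded

**Theorem 2.** *For all $\ell^-<\ell^+$, $\bar\tau_1,\bar\tau_2\ge0$ and $\bar\kappa>1$, there are module data and a constant $c_0>0$ such that*

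*(a) the family is robustly stable up to $\bar\kappa$;*

*(b) for every $\kappa\in[1,\bar\kappa]$, every open chain and every ring in $\mathcal N$ with $N$ modules has gain at least $c_02^N$.*

*In particular, $\kappa_{\rm unif}\le1$ and $\kappa_{\rm safe}\ge\bar\kappa$.*

*Proof.* Take $m=1$, $\Lambda=6$ and the rules $\nu'=2\nu$ and $3\nu'=\nu$. A positive cycle would give $2^a=3^b$ with nonnegative integers $a,b$ that are not both zero. An admissible path can always be continued, by doubling if $\nu\le3$ and dividing by three otherwise. Apply Theorem 1(a) and (c). ∎

**Remark 1.** Part (b) excludes every family of functionals $V_N\ge0$ that vanish at zero history and satisfy $\dot V_N\le-|y|^2+\gamma^2|w|^2$ with a common $\gamma$. They need not be quadratic, module-local or repeated along the chain. This covers the stability certificate of [1] as well as its gain certificate. The former has a margin and variables that do not depend on $N$, so a Schur complement turns it into a common gain bound.

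**Remark 2.** The gap is not a boundary effect. Widen the slope interval of Theorem 2 by $\delta/2$ at each end. Both conclusions then hold for all slope and delay bounds in a neighbourhood, and on the whole interval $[1,\bar\kappa]$ of couplings. Indeed, (b) uses only zero delays and activations from the original interval.

### 5.2 The safe coupling cannot be approximated

**Theorem 3.** *Fix rational $\ell^-<\ell^+$, $\bar\tau_1,\bar\tau_2\ge0$ and $\bar\kappa>1$. No algorithm, given rational module data of arbitrary dimension, distinguishes the following two cases, even if one of them is promised to hold.*

*(i) At $\kappa=1$, some ring in $\mathcal N$ has a member that is not globally asymptotically stable.*

*(ii) The family is robustly stable up to $\bar\kappa$.*

*Consequently, for no $\rho\ge1$ does an algorithm always return a value between $\kappa_{\rm safe}/\rho$ and $\rho\kappa_{\rm safe}$.*

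*Proof.* An instance of Post's problem is a finite list of pairs $(\mathsf u_p,\mathsf v_p)$ of nonempty words over $\{1,2\}$. It is undecidable whether $\mathsf u_{p_K}\cdots\mathsf u_{p_1}=\mathsf v_{p_K}\cdots\mathsf v_{p_1}$ for some nonempty sequence of indices [16].

Let $[\mathsf u]\in(0,1)$ be the base-three fraction with digits $\mathsf u$. This map is injective, and $[\mathsf u\mathsf v]=[\mathsf u]+3^{-|\mathsf u|}[\mathsf v]$. Take $m=3$ and $\Lambda=12$. For every $p$ and every $\chi\in\{2,1/3\}$, introduce the *step rule*
$$
\nu_1'=\chi\nu_1,\quad\nu_2'-\nu_1'=\chi\bigl([\mathsf u_p]\nu_1+3^{-|\mathsf u_p|}(\nu_2-\nu_1)\bigr),\quad\nu_3'-\nu_1'=\chi\bigl([\mathsf v_p]\nu_1+3^{-|\mathsf v_p|}(\nu_3-\nu_1)\bigr).
$$
For every $p$, introduce the *restart rule*
$$
\nu_2=\nu_3,\qquad\nu_2'=(1+[\mathsf u_p])\nu_1',\qquad\nu_3'=(1+[\mathsf v_p])\nu_1'.
$$
Clearing denominators gives the form (2).

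After a restart, $\nu_2/\nu_1-1$ and $\nu_3/\nu_1-1$ encode the words $\mathsf u_p$ and $\mathsf v_p$. Each step prepends a further pair, and the next restart requires the two words to agree. A positive cycle contains a restart, because steps alone cannot return $\nu_1$ to its initial value. Every positive cycle therefore yields a solution.

Conversely, a solution yields an admissible cycle. Set $\nu_1=1$ after the restart, and keep $\nu_1\in[1,6]$ as in Theorem 2.

By Theorem 1, solvable instances give case (i) and unsolvable instances give case (ii). For $\bar\kappa>\rho^2$, an approximation within the factor $\rho$ would separate the two cases. ∎

**Remark 3.** The unsolvable instances are not recursively enumerable. Consider any procedure that certifies stability of all finite networks at $\kappa=1$ and never gives a false certificate. It may use length-dependent constants and may run forever. It must fail on some family that is robustly stable up to $\bar\kappa$.

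## 6 Conclusion

For time-invariant slope-restricted activations, stability of every length and a length-independent gain bound are different properties. No margin in the coupling closes the gap between them. The threshold $\kappa_{\rm safe}$ is therefore out of reach of length-independent certificates in general, and it cannot be approximated by any other algorithm either. The appropriate benchmark for such certificates is $\kappa_{\rm unif}$.

The constructed modules are large and stiff, and their dimension depends on $\bar\kappa$ and on the rules. The results thus do not conflict with the findings of [1] for two-state modules. The smallest dimension at which the gap appears remains open. It is also open whether the exponential growth of the gain, like the stability, persists under all small perturbations of the weights.

## Appendix: Proofs

**Proof of Lemma 1.** Shifting the angles gives the phase factor in (a), and reflecting them shows that the remaining factor is real. Clearly $F^k_\psi(0,b)=0$. For $a>0$, integration by parts in $\vartheta$ gives
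$$
F^{(1,\pm1)}_\psi(a,b)=\pi a\,\mathbb E\bigl[\psi'(a\cos\vartheta+b\cos\vartheta')\sin^2\vartheta\cos\vartheta'\bigr],
$$
$$
F^{(3,0)}_\psi(a,b)=a\,\mathbb E\int_{-1}^1\psi'(ax+b\cos\vartheta')K(x)\,dx,\qquad K(x)=\frac{4(4x^2-1)\sqrt{1-x^2}}{3\sqrt3}.
$$
We have $\mathbb E[\sin^2\vartheta\,|\cos\vartheta'|]=1/\pi$ and $\int|K|=1$. Also, $F^{(1,\pm1)}_\psi(a,b)$ is symmetric in $a$ and $b$. This proves (a).

For $\psi=|\cdot|$ and $a=1$, the derivative in the first formula equals $\operatorname{sgn}\cos\vartheta'$ unless $|\cos\vartheta'|\le1/b$. The second function in (b) has $\psi'=\operatorname{sgn}K$ on $(-1,1)$. This proves (b).

For (c), we may assume $F^{(3,0)}_\psi(a,b)>0$. Put
$$
\Delta(u)=\int_{-1}^1|\psi'(ax+u)-\operatorname{sgn}K(x)|\,dx.
$$
The hypothesis says that this integral, weighted by $|K|$ and averaged over $u=b\cos\vartheta'$, is at most $\varsigma$. The set where $|K|<\sqrt\varsigma$ has measure $O(\sqrt\varsigma)$. Hence $\mathbb E\Delta(b\cos\vartheta')=O(\sqrt\varsigma)$.

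If $|u-u'|\le a/2$, the sign change of $K$ at $1/2$ gives $\Delta(u)+\Delta(u')\ge2|u-u'|/a$. For $b>0$, take $b_0=\min\{b,a/2\}$, $u=b\cos\vartheta'$ and $u'=b\cos(\vartheta'+b_0/b)$. Then $|u-u'|\le b_0$ and
$$
\mathbb E|u-u'|=\frac{4b}\pi\sin\frac{b_0}{2b}\ge\frac{b_0}2.
$$
Thus $b_0=O(\sqrt\varsigma\,a)$, and $b=b_0$ when $\varsigma$ is small.

Finally, choose $u$ with $|u|\le b$ and $\Delta(u)=O(\sqrt\varsigma)$. Integrating over $x\in[0,y/a]$ gives $\psi(y)=y-a+O(\sqrt\varsigma\,a)$ for $y\in[a/2,a]$. ∎

**Proof of Lemma 2.** All constants $C$ in this proof are absolute. The functions $\tilde g_l$ have slopes in $[0,2]$, and $\frac18\sum_l\langle\xi,\zeta_l\rangle\zeta_l=\xi$. Hence $\Phi$ is convex and nonnegative, and $p=\nabla\Phi$ is 2-Lipschitz with $p(0)=0$. It follows that $\Phi\le\langle p,\xi\rangle$ and $|p|^2\le4\Phi$. In particular, $\sqrt\Phi$ is 1-Lipschitz. For $\xi\ne0$, write $p/\xi=\alpha+\mathrm i\alpha'$ and $\chi=\Phi/|\xi|^2$. Then
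$$
\chi\le1,\qquad\chi\le\alpha\le2\sqrt\chi,\qquad|\alpha'|\le2.
$$

With $y_l=\langle\xi,\zeta_l\rangle$, we have $\alpha|\xi|^2=\frac18\sum_l\tilde g_l(y_l)y_l$, a sum of nonnegative terms. At most one $l$ has $|y_l|<|\xi|/16$. Using $\tilde g_l(y_l)^2\le2\tilde g_l(y_l)y_l$ for that index gives
$$
|p|/|\xi|\le\tfrac12\sqrt\alpha+16\alpha.
$$
Let $\chi_0=2^{-26}$. If $\chi<\chi_0$, then $\alpha\le2^{-12}$, and therefore $\alpha^2+\alpha'^2\le9\alpha/16$.

Define
$$
Z=\xi\exp\bigl((-1+\mathrm iM/\Omega)\min\{\chi,\chi_0\}\bigr),
$$
with $Z=0$ at $\xi=0$. The terms of (4) other than $f$ contribute $\mathrm i\Omega-(M+\mathrm i\Omega)(\alpha+\mathrm i\alpha')$ to $\dot\xi/\xi$. They contribute $\Omega\alpha'+Q$ to $\dot\chi$, where
$$
Q=-M(\alpha^2+\alpha'^2)+2\chi(M\alpha-\Omega\alpha').
$$
Write their contribution to $\dot Z/Z$ as $\mathrm i\Omega-\mu$. For $\chi<\chi_0$, the leading terms in $\alpha'$ cancel, and
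$$
\mu=(M+\mathrm i\Omega)\alpha+(1-\mathrm iM/\Omega)Q,\qquad\operatorname{Re}\mu\ge\tfrac7{16}M\alpha-4\Omega\alpha.
$$
At almost every time with $\chi\ge\chi_0$,
$$
\mu=(M+\mathrm i\Omega)(\alpha+\mathrm i\alpha'),\qquad\operatorname{Re}\mu\ge M\alpha-2\Omega,\qquad M\alpha\ge32.
$$
In both cases $\operatorname{Re}\mu\ge M\alpha/4$ and $|\mu|\le C\alpha$.

Since $|\nabla\chi|\le4\sqrt\chi/|\xi|$, the map $\xi\mapsto Z$ is Lipschitz. The forcing contributes $f+\tilde f$ to $\dot Z$, with $|\tilde f|\le C\sqrt\chi\,|f|$. Almost everywhere on $\{\xi=0\}$ we have $\dot Z=f=0$, and there we put $\mu=\tilde f=0$. All remaining claims follow once we show $\sqrt{\Phi(\xi)}\le C\Theta$.

Choose $t_0$ with $|Z(t_0)|\ge\sup|Z|-f_0$. Let $I=[t_0-2\pi/\Omega,t_0]$ and $b_1=\sqrt{f_0b}$. Integrating $\frac d{dt}|Z|\le-\frac M4\alpha|Z|+Cf_0$ gives $\int_I\alpha|Z|\le Cf_0$. Hence $\int_I\Phi\le Cb_1^2$ and $\int_I|p|\le Cb_1$. As $|\dot\Phi|\le Cb|p|$, we obtain $\Phi\le Cbb_1=C\Theta^2$ along the solution on $I$.

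By (4), $\xi(t)$ stays within $Cb_1$ of $\xi(t_0)e^{\mathrm i\Omega(t-t_0)}$ on $I$. Thus $\sqrt\Phi\le C\Theta$ on the circle of radius $a=|\xi(t_0)|$, and by convexity on the disc it bounds.

At any time with $|\xi|>a$, the inequality $|Z|\le a+f_0$ gives
$$
|\xi|-a\le f_0+|\xi|\min\{\chi,\chi_0\}\le f_0+\sqrt{\chi_0\Phi}.
$$
Since $\sqrt\Phi$ is 1-Lipschitz, $\sqrt\Phi\le C\Theta+f_0+\sqrt{\chi_0}\sqrt\Phi$. This proves the bound. ∎

**Proof of Lemma 3.** We may assume $y\ne0$. Put $\hat Y_i=\max_{i'}c^{\operatorname{dist}(i,i')}Y_{i'}$, so that $\hat Y_{i\pm1}\le\hat Y_i/c$. The residual in module $i$ is $O(\beta^2\hat Y_i)$. We repeatedly use that a bounded solution of $\dot y=-py+f$ on $(-\infty,0]$ satisfies $|y|\le\sup|f|/p$.

*Signals.* The two neurons of a gate differ by $O(\beta^2\hat Y_i)$. Its output is therefore $\psi(y_+)+O(\beta^2\hat Y_i)$. All signals in (5) are $O(\hat Y_i)$.

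For a resonator, let $\xi$ be the bounded solution of
$$
\dot\xi=-(M+\beta)\xi+(M+\mathrm i\Omega)v+2\beta u.
$$
Then $y_l=\langle\xi,\zeta_l\rangle+O(\beta^2\hat Y_i)$. Hence (4) holds with $f=\beta(2u-\xi)+O(\beta^2\hat Y_i)$, and Lemma 2 applies with $\Theta=O(\varepsilon^2\hat Y_i)$. Set $z_j=Ze^{-\mathrm i\Omega_jt}$ and $\mu_j=\mu/\beta$. We obtain
$$
x_j=\operatorname{Re}(z_je^{\mathrm i\Omega_jt})+O(\varepsilon\hat Y_i),\qquad\frac{dz_j}{dt}=O(\varepsilon^2\hat Y_i), \tag{9}
$$
$$
\bar z_j\frac{dz_j}{ds}=2u_je^{-\mathrm i\Omega_jt}\bar z_j-(1+\mu_j)|z_j|^2+O(\varepsilon^2\hat Y_i^2). \tag{10}
$$
The leading term of $x_j$ has derivative $O(\hat Y_i)$. So, up to $O(\varepsilon\hat Y_i)$, the states of the main and tuning gates equal
$$
\operatorname{Re}\bigl(z_{j-1}e^{\mathrm i\Omega_{j-1}t}+G\tilde z_je^{\mathrm i\tilde\Omega_jt}\bigr)\quad\text{and}\quad\operatorname{Re}(z_je^{\mathrm i\Omega_jt}).
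$$
The trim states are at most $\sup|q_j|+O(\beta^2\hat Y_i)$. Altogether $Y_i\le O(\hat a_i)+O(\varepsilon)\hat Y_i$. Taking weighted maxima gives the same bound for $\hat Y_i$. Thus $\hat Y_i=O(\hat a_i)$ for small $\varepsilon$.

*Averaging.* Consider a function on the two-torus whose modulus and Lipschitz constant are at most one. Its average along $(\Omega_{j-1}t,\tilde\Omega_jt)$ over any interval of length $T$ differs from its mean by $O(T^{-1/8})$. To see this, replace it by its Fejér mean of degree $K$, with error $O(K^{-1/2})$. The $O(K^2)$ nonconstant terms have nonzero frequencies in $\mathbb Z[\sqrt2]$ with conjugates $O(K)$. These frequencies are at least a constant times $1/K$ in modulus, so the terms contribute $O(K^3/T)$. Take $K=\lceil T^{1/4}\rceil$.

Cut $I$ into pieces of length $1/\varepsilon$ in the time $t$. The remainder has slow length at most $\varepsilon^7$. By (9), the envelopes may be frozen on each piece, with error $O(\varepsilon\hat a_i)$. For the tuning gate, $2\mathbb E[\psi(\operatorname{Re}(ze^{\mathrm i\vartheta}))e^{-\mathrm i\vartheta}]$ is $z$ times a real number in $[-1,1]$. By (5), the average of $2u_je^{-\mathrm i\Omega_jt}$ on a piece is therefore
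$$
(1+\eta)F_j+\mathrm i\nu_jz_j+O(\varepsilon^{1/8}\hat a_i),
$$
with $\nu_j$ in the tuning interval. The real part of (10) now gives (7). Its imaginary part, divided by $|z_j|^2$, gives (8). ∎

**Proof of Lemma 4.** The class (H1) is invariant under $g\mapsto g(b\,\cdot)/b$, so we may assume $a_i=1$. Let the leading loop be one with $\sup r=1$, and let it have $n$ nodes. Define
$$
\mathcal L=\sum_j|F_j-z_j|^2+\sum_j\bigl(|z_{j-1}|^2-|F_j|^2\bigr),\qquad\mathcal D=2\sum_j\operatorname{Re}\mu_j\,|z_j|^2.
$$
Every summand is nonnegative, by Lemmas 1(a) and 3. Consequently
$$
|F_j-z_j|\le\sqrt{\mathcal L},\qquad|z_{j-1}|-|F_j|\le\sqrt{\mathcal L},\qquad\bigl||z_j|-r\bigr|\le n\sqrt{\mathcal L}. \tag{11}
$$
Because the loop is cyclic, $\mathcal L=2\sum_j(|z_j|^2-\langle F_j,z_j\rangle)$. Also $2\eta\sum_j\langle F_j,z_j\rangle\le2\eta n\le\sigma/2$. Take $\varepsilon$ so small that the factors $O(\varepsilon^{1/8})$ in Lemma 3 are at most $\sigma/(2\bar n)$. Summing (7) gives
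$$
[nr^2]_I+\int_I(\mathcal L+\mathcal D)\,ds\le\sigma|I|+\varrho/2. \tag{12}
$$

*A barrier.* Consider two times with $\mathcal L\le\sigma$ and $r\in[3/4,1]$. The loop contains a tripler $j$. Let $a'\le a$ be the values of $|z_{j-1}|$ at these times. For small $\sigma$, (11) gives $a'\ge a/2$, and Lemma 1(c) applies at both times with $\varsigma=2\sqrt\sigma$. The characteristic $\psi$ is the same at both times, so
$$
a-a'-C\sigma^{1/4}\le|\psi(a')|\le C\sigma^{1/4}.
$$
The two levels therefore differ by less than $\varrho$ when $\sigma$ is small.

Thus one of the bands $[1-2\varrho,1-\varrho]$ and $[1-4\varrho,1-3\varrho]$ has the property that $\mathcal L>\sigma$ whenever $r$ lies in it. An upward crossing of this band would raise $nr^2$ by at least $\varrho$, whereas (12) permits only $\varrho/2$. Choose $s_0$ with $r(s_0)>1-\varrho$. Then $r\ge1-4\varrho$ on $(-\infty,s_0]$, and for intervals in this half-line
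$$
\int_I(\mathcal L+\mathcal D)\,ds\le\sigma|I|+9n\varrho. \tag{13}
$$

*Good times.* In the rest of the proof, $o(1)$ denotes a quantity bounded by $C\varrho^{1/4}$, where $C$ depends only on $\mathcal R$ and $\Lambda$. In particular, $C$ does not depend on $G$.

By (13), each interval of length $\sqrt\varrho$ contains a *good time*, at which $\mathcal L\le\sigma+9n\sqrt\varrho$. At a good time, (11) gives $|z_j|=1+o(1)$ and $F_j=z_j+o(1)$ throughout the loop. For the two nodes in the body of (T2), Lemma 1(a) then gives
$$
\tfrac12\le|F_j|\le G|\tilde z_j|\le G\bar\kappa|\mathcal R|\sqrt{\bar n}\;a_{i\mp1}.
$$
Hence both neighbours exist and $a_{i\pm1}\ge c$.

*All times.* All envelopes and all $F_j$ in the module are at most $\sqrt{\bar n}$ in modulus. By (7) and (13), $|z_j|^2$ changes by $o(1)$ on intervals of length at most $\sqrt\varrho$ for the nodes of the leading loop. So $|z_j|=1+o(1)$ for all $s\le s_0$.

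Now (8) applies, and $|\operatorname{Im}\mu_j|\le C\mathcal D$. By (13), $\theta_j$ changes by $o(1)$ on such intervals, which proves (b). On long intervals, (11), (13) and the Cauchy–Schwarz inequality bound the averages of $|\operatorname{Im}(F_j/z_j)|$ and $|\operatorname{Im}\mu_j|$ by $C\sqrt\sigma$. This proves (c).

At a good time, Lemma 1(c) applies to the tasks (T1) with $\varsigma=o(1)$. Since $G\ge1$, every named register of another loop has $|z|^2=o(1)$ at that time. By (7) and $\operatorname{Re}\mu\ge0$, this quantity increases by at most $o(1)$ during the next $\sqrt\varrho$ units of time. Every $s\le s_0$ is preceded by a good time within that distance, which proves (a). ∎

**Proof of Lemma 5.** By Lemma 1(b), choose $G$ so large that $(1+\eta/2)F^{(1,\pm1)}_{|\cdot|}(1,b)\ge1$ for $b\ge G/4$. Approximate the two functions of Lemma 1(b) on $J=[-1-4G\bar\kappa,1+4G\bar\kappa]$ by Bernstein polynomials, and subtract their values at zero. The results are 1-Lipschitz on $J$. For a sufficiently large degree $n_0\ge3$, they satisfy
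$$
(1+\eta)F^{(1,\pm1)}(1,b)\ge1\quad(G/4\le b\le4G\bar\kappa),\qquad(1+\eta)F^{(3,0)}(1,0)\ge1. \tag{14}
$$
Extend them by constants outside $J$. Let $\mathcal J=\{\mathbf n\in\mathbb Z^2:|n_1|+|n_2|\le n_0\}$ and $P=|\mathcal J|$.

By scaling, assume $H=1$. Give all resonators identity activations. Select the loop of a rule satisfied by $(\nu,\nu^+)$. In the other loops, take all characteristics equal to zero and leave the resonators at rest.

In the selected loop, assign the detuning $\nu_l$ to $R_l$, and the detuning $0$ to all other registers and all entry nodes. Extend this assignment to the remaining nodes according to their modes, using the detunings of the neighbours for the buses. The partner of a tripler is a zero signal, and we give it detuning $0$. The closing hops of (T3) are consistent because (2) holds. Every detuning $\nu_j$ lies in its tuning interval.

With $\omega_j=\Omega_j+\beta\nu_j$, we seek the outputs
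$$
x_j=\operatorname{Re}\bigl[(1+\mathrm i\varepsilon^2\omega_j)e^{\mathrm i\omega_jt}\bigr]. \tag{15}
$$
It suffices to show that each node reproduces (15) in steady state when all node outputs that drive it are given by (15).

The state of the main gate is then exactly $\cos\omega_{j-1}t+b\cos\tilde\omega_jt$. Here $b=0$ for a tripler, and $b\in[G/4,4G\bar\kappa]$ otherwise. As its characteristic, take the polynomial above, scaled by a factor in $(0,1]$ so that (14) is an equality. Its output is
$$
q_j=\sum_{\mathbf n\in\mathcal J}\hat q_{\mathbf n}e^{\mathrm i\omega_{\mathbf n}t},\qquad\omega_{\mathbf n}=n_1\omega_{j-1}+n_2\tilde\omega_j.
$$
The term $\mathbf n=k$ has frequency $\omega_j$, and $(1+\eta)\lambda_k\hat q_{\pm k}=1/2$. The frequencies $\omega_{\mathbf n}$ are within $O(\beta)$ of the distinct numbers $n_1\Omega_{j-1}+n_2\tilde\Omega_j$.

Choose the tuning gate linear, with slope in $[-1,1]$, so that the last term of $u_j$ in (5) is $\mathrm i\nu_j\cos\omega_jt+O(\varepsilon^2)$. This term contains only the frequencies $\pm\omega_j$.

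The resonator has the frequency response $2\beta/(\beta+\mathrm i(\omega-\Omega_j))$. It equals $2/(1+\mathrm i\nu_j)$ at $\omega_j$ and is $O(\beta)$ at every other $\omega_{\mathbf n}$. Hence $v_j=e^{\mathrm i\omega_jt}+O(\varepsilon^2)$, and the desired output satisfies
$$
x_j-\operatorname{Re}v_j=\sum_{\mathbf n\in\mathcal J}r_{\mathbf n}\hat q_{\mathbf n}e^{\mathrm i\omega_{\mathbf n}t},\qquad r_{-\mathbf n}=\bar r_{\mathbf n}=O(\varepsilon^2).
$$
Linear trim gates with slopes $s_p$ supply exactly this difference if
$$
\varepsilon\sum_{p=1}^P\frac{p\,s_p}{p+\mathrm i\omega_{\mathbf n}}=r_{\mathbf n},\qquad\mathbf n\in\mathcal J.
$$
The matrix with entries $1/(p+\mathrm i\omega_{\mathbf n})$ is a square Cauchy matrix, and its inverse stays bounded as $\varepsilon\to0$. The unique solution is real by conjugation symmetry. It is $O(\varepsilon)$, so $|s_p|\le1$. Finally, the state of a resonator has norm $\sqrt8\,|v_j|\ge1$. ∎

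**Proof of Theorem 1.**

*The data.* Every restriction on $\sigma$, $G$, $P$ and $\varepsilon$ above is a bound whose constants can be computed from the displayed estimates. So these parameters can be chosen rational by an algorithm.

For a rational slope interval, irrational numbers then occur only in two places. They are the coefficients with which signals enter the resonator neurons, and the coefficients of $\operatorname{Re}v_j$. Round them to within $\beta^3$. The weights of the network change by $O(\beta^3\varepsilon^{-2})$. The linear resonator has resolvent $O(1/\beta)$ on the imaginary axis, so its frequency response changes by $O(\beta^2)$. The proof of Lemma 5 is therefore unaffected.

Finally, multiply all data by a small positive rational number. This only rescales time and multiplies all gains by a constant. In the time unit used so far, it makes $h$ as small as we wish.

Now perturb the data by at most $\delta$, as in Section 3.2. Clipping the derivative shows that a perturbed activation differs from one that satisfies (H1) by at most a constant times $\delta|y|$. A delayed state of module $i\pm1$ differs from the current one by at most $h\sup_{[t-h,t]}|\dot y^{(i\pm1)}|$.

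Choose $h$ and then $\delta$ small, independently of $N$. For $t\ge h$, every unforced solution of the perturbed network then solves the unrounded, delay-free equation, with activations in (H1) and a residual
$$
|w^{(i)}(t)|\le\beta^2\max_{\operatorname{dist}(i,i')\le2}\ \sup_{[t-2h,t]}|y^{(i')}|. \tag{16}
$$

*(a), first step: a nonzero ancient solution yields a positive cycle.* Call module $i$ a *cliff* if $a_i>0$ and one of its neighbours is absent or has amplitude less than $ca_i$. Suppose that cliffs exist, and let $i$ be one with the largest $a_i$.

If $\hat a_i>a_i$, choose $i'$ with $c^{\operatorname{dist}(i,i')}a_{i'}>a_i$, and walk from $i'$ to $i$ along a shortest route. By induction, each module before $i$ has amplitude greater than $a_i$. It is then not a cliff, so the next amplitude is at least $c$ times its own. We arrive at $a_i\ge c^{\operatorname{dist}(i,i')}a_{i'}$, which is false. Hence $\hat a_i=a_i$, and Lemma 4 shows that $i$ is not a cliff after all.

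So there are no cliffs. By Lemma 3, some $a_i$ is positive. The network is therefore a ring, and $a_i=\hat a_i>0$ for all $i$. Lemma 4 applies to every module on a common half-line.

Let $j$ be a sum or difference node of a leading loop. Let $\tilde\theta_j$ be the phase of its partner. If the partner is a bus, use the phase of the corresponding register in the leading loop of the neighbour. By Lemmas 1(a), 4(a) and 4(b), the continuous function
$$
\theta_j-\theta_{j-1}-k_2\tilde\theta_j
$$
comes within $2/20$ of $\pi\mathbb Z$ in every interval of length $\sqrt\varrho$, and it varies there by at most $3/20$. It thus always stays within $1/4$ of $\pi\mathbb Z$, so it is bounded.

By Lemma 4(c), there is a sequence $s\to-\infty$ along which all ratios $\theta_j(s)/s$ converge, say to $\omega_j$. These limits satisfy $\omega_j=\omega_{j-1}+k_2\tilde\omega_j$ exactly. Put $\nu^i_l=\omega_{R_l}-\omega_{R_0}$ in the leading loop of module $i$. Lemma 4(c) gives $\nu^i_l\ge9/10$.

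The closing hop of a task (T3) equates the limits at the two ends of its body. This is equation (2) for $(\nu^i,\nu^{i+1})$. The vectors $\nu^i$ around the ring therefore form a positive cycle.

*(a), second step: stability.* Assume that there is no positive cycle, and fix a perturbed network and $\kappa\in[0,\bar\kappa]$. Consider the unforced solutions of all members with $\|\phi\|_\infty\le1$.

If they are not uniformly bounded, choose solutions $y_n$ and times $t_n$ with $|y_n(t_n)|=\max_{t\le t_n}|y_n(t)|\to\infty$. Gronwall's inequality gives $t_n\to\infty$. If they are uniformly bounded but do not tend to zero uniformly, choose $t_n\to\infty$ with $|y_n(t_n)|$ bounded away from zero.

In either case, the functions $y_n(t_n+\cdot)/|y_n(t_n)|$ are uniformly bounded and equi-Lipschitz on $[-t_n,0]$. The correspondingly rescaled activations in (16) still satisfy (H1). By the Arzelà–Ascoli theorem, solutions and activations converge locally uniformly along a subsequence. The bound (16) passes to the limit in integrated form and gives (6). The limit is an ancient solution with $|y(0)|=1$, contrary to the first step.

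Thus there is a time $T$ after which every member has at least halved the norm of the history. Scaling and time shifts preserve the class, so the network is absolutely stable. With an input, Gronwall's inequality gives
$$
\|y_{(n+1)T}\|_\infty\le\tfrac12\|y_{nT}\|_\infty+C\|w\|_{L_2[nT,(n+1)T]},
$$
where $y_t$ is the history at time $t$. It also bounds $y$ on $[nT,(n+1)T]$ by a constant times the right-hand side. The gain is therefore finite.

*(b)* Repeat the cycle around the ring, take zero delays, and apply Lemma 5 to every module with $H=H_\pm=1$. Modules interact only through their buses, so these solutions fit together. The resulting solution has $|y(t)|\ge1$ for all $t$.

*(c)* Take zero delays, an admissible path $\nu^0,\dots,\nu^{N+1}$ and the amplitudes $H_i=4^{\min\{i,N+1-i\}}$. Apply Lemma 5 to the modules $1,\dots,N$, with fictitious modules $0$ and $N+1$ that emit $(1,\nu^0)$ and $(1,\nu^{N+1})$. This gives a bounded function $y^*$ with $|y^*(t)|\ge\max_iH_i\ge2^N$.

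On the open chain or the ring, $y^*$ solves (1) with an input $w^*$ that replaces the actual outer signals of modules $1$ and $N$ by the fictitious ones. All these signals come from amplitudes $H\le4$. Hence $|w^*|\le C$, independently of $N$ and $\kappa\in[1,\bar\kappa]$.

Start from zero history. On $[0,1]$, apply the bounded input that produces $y(t)=ty^*(t)$. Apply $w^*$ on $[1,t_1]$, and zero afterwards. Then $\|y\|_2^2\ge4^N(t_1-1)$ and $\|w\|_2^2\le C_N+C^2t_1$. Letting $t_1\to\infty$ shows that the gain is at least $2^N/C$. ∎

## References

[1] Ö. F. İşcanlı. Length-independent stability and $L_2$-gain certificates for chains of delayed neural modules. arXiv preprint, October 2026.

[2] B. Bamieh, F. Paganini and M. A. Dahleh. Distributed control of spatially invariant systems. *IEEE Trans. Automat. Control* 47, 2002.

[3] R. D'Andrea and G. E. Dullerud. Distributed control design for spatially interconnected systems. *IEEE Trans. Automat. Control* 48, 2003.

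[4] S. Stüdli, M. M. Seron and R. H. Middleton. Network systems and string stability. arXiv:1702.05826.

[5] M. R. Jovanović and B. Bamieh. On the ill-posedness of certain vehicular platoon control problems. *IEEE Trans. Automat. Control* 50, 2005.

[6] I. Karafyllis, D. Theodosis and M. Papageorgiou. Sufficient conditions for string stability. arXiv:2511.08027.

[7] J. Zhou, Y. Wang and K. Yang. Neural vector Lyapunov–Razumikhin certificates for delayed interconnected systems. arXiv:2604.00774.

[8] S. Chandler-Wilde, R. Chonchaiya and M. Lindner. On spectral inclusion sets and computing the spectra and pseudospectra of bounded linear operators. arXiv:2401.03984.

[9] N. E. Barabanov. On the Kalman problem. *Siberian Math. J.* 29, 1988.

[10] A. Kharitenko. Existence of stable Lur'e systems for which the O'Shea–Zames–Falb stability test fails. arXiv:2607.23599.

[11] A. Gelb and W. E. Vander Velde. *Multiple-Input Describing Functions and Nonlinear System Design*. McGraw-Hill, 1968.

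[12] G. Zames and N. A. Shneydor. Dither in nonlinear systems. *IEEE Trans. Automat. Control* 21, 1976.

[13] J. Kari. A small aperiodic set of Wang tiles. *Discrete Math.* 160, 1996.

[14] Yu. Gurevich and I. Koryakov. Remarks on Berger's paper on the domino problem. *Siberian Math. J.* 13, 1972.

[15] E. Jeandel. The periodic domino problem revisited. *Theoret. Comput. Sci.* 411, 2010.

[16] E. L. Post. A variant of a recursively unsolvable problem. *Bull. Amer. Math. Soc.* 52, 1946.

[17] M. S. Paterson. Unsolvability in $3\times3$ matrices. *Stud. Appl. Math.* 49, 1970.

[18] K. R. Apt and D. C. Kozen. Limits for automatic verification of finite-state concurrent systems. *Inform. Process. Lett.* 22, 1986.

[19] T. S. Cubitt, D. Pérez-García and M. M. Wolf. Undecidability of the spectral gap. *Nature* 528, 2015.

[20] V. D. Blondel, O. Bournez, P. Koiran and J. N. Tsitsiklis. The stability of saturated linear dynamical systems is undecidable. *J. Comput. System Sci.* 62, 2001.

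[21] B. Baeumer and C. Kresin. Undecidability of stationarity for signed ReLU Hawkes processes. arXiv:2612.04766.

[22] V. D. Blondel and J. N. Tsitsiklis. The boundedness of all products of a pair of matrices is undecidable. *Systems Control Lett.* 41, 2000.

[23] M. A. Berger and Y. Wang. Bounded semigroups of matrices. *Linear Algebra Appl.* 166, 1992.
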